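# Surgical Fine-Tuning Can Outperform Full Fine-Tuning With Unlimited Target Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing layers during fine-tuning is usually justified as a guard against overfitting. Lee et al. (2023) proved that tuning only the first layer can reach zero target loss while full fine-tuning keeps a positive loss, for a two-layer linear network of width one with fewer samples than dimensions. We show that in ReLU networks the separation survives unlimited data. For every depth and every sufficiently large width, we construct a shift on which first-layer tuning reaches zero loss, while full fine-tuning retains a $1-\varepsilon$ fraction of the zero predictor's loss at all times, even when run on the population loss. If the shift may depend on the pretrained weights, three new inputs make the first layer the only subset of layers that succeeds. For two-layer linear networks, we obtain the same gap at every width and locate the sample size at which it disappears.

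## 1 Introduction

A pretrained network that meets a new distribution is commonly adapted by further training on labeled target examples, and one must decide which layers to update. Lee et al. (2023) found that updating one well-chosen block, which they call *surgical fine-tuning*, is often more accurate than updating everything. For input-level shifts, the best block was the first.

Their main theorem exhibits a shift on which first-layer tuning converges to zero target loss, while full fine-tuning has positive loss along its whole trajectory. The network is linear with one hidden unit, and the size of the gap is not bounded below. The proof needs a source direction that the target sample has missed. Accordingly, they attribute the benefit of freezing to scarce data and expect that tuning more layers will help once data is plentiful.

We show that freezing has a second benefit, which more data cannot replace. When the later layers of a ReLU network are trained, one group of examples can change them so that the gradients of another group switch off all of its first-layer units. That group is then lost for good, however often it is sampled. With the later layers frozen, both groups are fitted exactly.

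Our main contribution is a proof of this separation at every depth, including the analysis of pretraining from Gaussian initialization (Theorem 1). We also separate the first layer from all other subsets of layers at once (Theorem 2), and we sharpen the original linear result (Theorem 3). First-layer tuning reaches zero loss in every row of the table below, where $d$ is the input dimension and $\mathcal L_0$ is the loss of predicting zero.

| Result | Network | Sample size $n$ | Methods that fail | Their loss at all times |
|---|---|---|---|---|
| Lee et al. (2023) | linear, depth 2, width 1 | below the source dimension | full fine-tuning | $>0$ |
| Theorem 1 | ReLU, any depth, any large width | $O(d\log d)$ to $\infty$ | full fine-tuning, and any method freezing layer 1 | $\ge(1-\varepsilon)\mathcal L_0$ |
| Theorem 2 (shift depends on the weights) | non-degenerate ReLU, any depth and width | $O(1)$ to $\infty$ | every other subset of layers | $\ge(1-\varepsilon)\mathcal L_0$ |
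| Theorem 3 | linear, depth 2, any width | $O(1)$ to $(2-\varepsilon)d$ | full fine-tuning | $\ge(1-\varepsilon)\mathcal L_0$ |

## 2 Problem Setting: Fine-Tuning a Subset of Layers

**Networks.** We consider networks with depth $L\ge2$, hidden width $k$, scalar output and no biases:
$$f_\theta(x)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad x\in\mathbb R^d.$$
The activation $\phi$ is the ReLU, except in Section 3.3. Write $B=W_1$ and $W=(W_2,\dots,W_L)$. For a vector $a\ge0$ of first-layer activations, let $F_1(a)=a$, $F_\ell(a)=\phi(W_\ell F_{\ell-1}(a))$ and $g(a)=W_LF_{L-1}(a)$. Thus $f_\theta(x)=g(\phi(Bx))$.

**Distributions.** As in the construction of Lee et al. (2023), the target is
$$P_{\rm trg}=\tfrac12(P_{\rm src}+P_{\rm orth}),$$
where the inputs of $P_{\rm orth}$ are orthogonal to those of $P_{\rm src}$. Source inputs are padded with zeros to lie in $\mathbb R^d$. The population squared losses are $\mathcal L_{\rm src}$ and $\mathcal L_{\rm trg}$, and $\mathcal L_0=\mathbb E_{P_{\rm trg}}[y^2]$.

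**Pretraining and fine-tuning.** The entries of $W_\ell$ start as independent $N(0,\sigma_\ell^2)$ variables, for arbitrary fixed $\sigma_\ell>0$. Pretraining runs gradient flow on $\mathcal L_{\rm src}$ in all layers until convergence. Fine-tuning runs gradient flow in the layers $S\subseteq\{1,\dots,L\}$ on the average loss of the first $n$ examples of an i.i.d. sequence from $P_{\rm trg}$. The value $n=\infty$ means the population loss. We denote the trajectory by $\theta_S(t)$. It is written $\theta_{\rm fl}$ for $S=\{1\}$ and $\theta_{\rm ft}$ for full fine-tuning.

**Gradient flow.** Since the ReLU has a kink, we define a gradient flow as any locally uniform limit of gradient descent as the step size tends to zero, with the usual convention $\phi'(0)=0$. Such limits exist (Appendix A.1), and our statements hold for all of them.

## 3 Analysis of First-Layer Tuning

Section 3.1 gives the main separation, for a shift chosen before the network is initialized. Section 3.2 compares the first layer with every other subset of layers. Section 3.3 returns to linear networks.

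### 3.1 Unlimited Data: Why Full Fine-Tuning Can Still Fail

**Theorem 1.** *Fix $L\ge2$, the scales $\sigma_\ell$, and $\varepsilon,\delta\in(0,1)$. Let $P_{\rm src}$ be supported on finitely many examples with linearly independent inputs and arbitrary labels. For every sufficiently large $k$ there exist $d\le k^{C_L}$, a distribution $P_{\rm orth}$ and $n_0=O(d\log d)$, where $C_L$ depends only on $L$, such that the following holds with probability at least $1-\delta$. Pretraining converges to zero source loss, and for all $n_0\le n\le\infty$:*

*(a) First-layer tuning converges, and $\mathcal L_{\rm trg}(\theta_{\rm fl}^\infty)=0$.*

*(b) Full fine-tuning satisfies $\mathcal L_{\rm trg}(\theta_{\rm ft}(t))\ge(1-\varepsilon)\mathcal L_0$ for all $t\ge0$.*

*(c) Every network of this architecture that keeps the pretrained first layer has $\mathcal L_{\rm trg}\ge(1-\varepsilon)\mathcal L_0$.*

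*(d) If the source inputs are orthogonal, then from some finite time on, full fine-tuning outputs exactly $0$ on every source input with a negative label.*

Intuitively, $P_{\rm orth}$ contains many orthogonal inputs with positive labels and fewer with negative labels. Each positive input pulls only weakly on its own column of $B$, but together they pull strongly on the shared later layers. These layers grow until $g(a)>0$ for every nonzero $a\ge0$. An input with a negative label then lowers its loss by driving its activations to zero, after which it receives no gradient. The negative inputs carry almost all of the loss. Appendix A.2 contains the proof.

If the source inputs are orthogonal and all their labels are negative, part (d) says that the entire source task is forgotten, although it makes up half of the fine-tuning data. By symmetry, the roles of the two signs can be exchanged.

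The theorem also holds for any fixed positive layerwise learning rates $\eta_\ell$. Replacing $W_\ell$ by $W_\ell/\sqrt{\eta_\ell}$ makes the rates equal and changes only the $\sigma_\ell$ and the unit of the labels. In the worst case, a small learning rate is therefore no substitute for freezing.

### 3.2 Can the First Layer Be the Only Choice That Works?

Theorem 1 does not cover sets such as $S=\{1,L\}$. We can cover all sets, with a constant number of samples, by letting the shift depend on the pretrained weights. Call a network *non-degenerate* if there are a standard basis vector $e_j\in\mathbb R^k$ and a vector $a\ge0$ with
$$g(e_j)\,g(a)<0\qquad\text{and}\qquad\langle F_\ell(e_j),F_\ell(a)\rangle>0\quad(1\le\ell<L).\tag{1}$$

**Proposition 1.** *A two-layer network is non-degenerate exactly when its last layer has entries of both signs. At every depth, the pretrained network of Theorem 1 is non-degenerate with probability tending to one as $k\to\infty$.*

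**Theorem 2.** *Fix $\varepsilon,\delta\in(0,1)$, a finitely supported source distribution, and a non-degenerate network of any depth and width with zero source loss. Extend its first layer to $\mathbb R^d$ by independent $N(0,\sigma_1^2)$ entries. If $d$ is large enough, then with probability at least $1-\delta$ there is a distribution $P_{\rm orth}$ on three orthonormal inputs with the following property. With probability at least $1-\delta$ over the sample, for all $C\varepsilon^{-1}\log\frac2{\varepsilon\delta}\le n\le\infty$,*
$$\mathcal L_{\rm trg}(\theta_{\rm fl}^\infty)=0,\qquad\mathcal L_{\rm trg}(\theta_S(t))\ge(1-\varepsilon)\mathcal L_0\quad\text{for all }S\ne\{1\}\text{ and all }t\ge0.$$
*Here $C$ is an absolute constant.*

The Gaussian columns are what pretraining leaves on unused coordinates. Intuitively, one new input has activations proportional to $a$, and another activates only unit $j$. Training any later layer on the first input flips the sign of $g(e_j)$, and the second input responds by switching off its only unit. The third input rules out methods that freeze $B$. See Appendix A.3 for the proofs.

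### 3.3 Linear Networks: A Sharp Sample Threshold

In the linear setting of Lee et al. (2023), the gap can be equally large at every width. In our example it closes at $n\approx2d$.

**Theorem 3.** *Let $L=2$ and let $\phi$ be the identity. Fix $k\ge1$, the scales $\sigma_\ell$, and $\varepsilon,\delta\in(0,1)$. For every sufficiently large $d$ there are $P_{\rm src}$ and $P_{\rm orth}$, with Gaussian inputs on their subspaces and a common linear labeling function, such that with probability at least $1-\delta$ pretraining converges to zero source loss and:*

*(a) For $n\ge\log_2(5/\delta)$, first-layer tuning converges to zero target loss.*

*(b) For $n\le(2-\varepsilon)d$, we have $\mathcal L_{\rm trg}(\theta_{\rm ft}(t))\ge(1-\varepsilon)\mathcal L_0$ for all $t\ge0$.*

*(c) For $n\ge(2+\varepsilon)d$, full fine-tuning converges to zero target loss.*

Intuitively, fitting the new direction requires a large first layer. Under full fine-tuning this forces a large last layer, which ruins the predictions on unseen source directions. This is the mechanism identified by Lee et al. (2023), and Appendix A.4 makes it quantitative.

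## 4 Related Work

**Theory of fine-tuning.** The closest result is the theorem of Lee et al. (2023), which builds on the feature distortion analysis of Kumar et al. (2022). Fine-tuning has also been analyzed in deep linear networks (Shachaf et al., 2021; Tahir et al., 2024), diagonal linear networks (Anguita et al., 2026; Declèves et al., 2026) and linear attention (Lee, Sohn and Lee, 2026). For two-layer ReLU networks, Boursier and Flammarion (2026) prove that two-timescale fine-tuning learns a new feature from few samples, and they observe distortion under full fine-tuning experimentally. We know of no earlier separation between first-layer tuning and full fine-tuning that holds on the population target loss.

**Failures of gradient training.** Wide two-layer ReLU networks trained from scratch can converge to spurious stationary points (Holzmüller and Steinwart, 2020; Boursier and Flammarion, 2024). On orthogonal inputs, gradient flow interpolates under initializations that preserve the signs of the output weights (Boursier et al., 2022; Dana et al., 2025). Like us, these last two works use the fact that an inactive unit stays inactive on such inputs. Dana et al. also give a low-probability example of failure without their initialization condition. Our failure occurs with high probability at every depth, on problems that first-layer tuning solves from the same starting point.

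**Homogeneous and random networks.** The monotonicity of the normalized output is adapted from Lyu and Li (2020). Viewing early training as ascent on the correlation between outputs and labels follows the early alignment literature; see Kumar and Haupt (2025), whose directional convergence theorem assumes locally Lipschitz gradients. For deep ReLU networks we instead bound the negative parts of the weights, from the last layer downward. Lemma 1 is a gradient stability estimate of a familiar kind (Allen-Zhu et al., 2019), proved by Gaussian conditioning as in Montanari and Wu (2023).

## 5 Discussion

In ReLU networks, the choice of layers can decide whether gradient flow fits the target at all. More data, early stopping and a small fixed learning rate on the later layers do not remove the worst-case advantage of first-layer tuning.

These are existence results for networks without biases, and they do not show how often the mechanism arises in practice. Theorem 1 uses a dimension much larger than the width, with input and label scales that differ by polynomial factors. The new inputs of Theorem 2 have unit norm but depend on the pretrained weights. We leave open whether a shift fixed in advance can defeat every $S\ne\{1\}$, and whether a middle layer can be the only successful choice.

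## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- N. Anguita et al. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062, 2026.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Mathematical Programming, 2021.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- E. Boursier, N. Flammarion. Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667, 2026.
- E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
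- L. Dana, L. Pillaud-Vivien, F. Bach. Convergence of shallow ReLU networks on weakly interacting data. NeurIPS, 2025.
- A. Declèves, E. Boursier, N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756, 2026.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- A. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861, 2020.
- A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. TMLR, 2025.
- A. Kumar, A. Raghunathan, R. Jones, T. Ma, P. Liang. Fine-tuning can distort pretrained features and underperform out-of-distribution. ICLR, 2022.
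- C. Lee, J. Sohn, K. Lee. Fine-tuning without forgetting in-context learning: a theoretical analysis of linear attention models. arXiv:2602.23197, 2026.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Mathematical Programming, 2019.
- Y. Lee, A. Chen, F. Tajwar, A. Kumar, H. Yao, P. Liang, C. Finn. Surgical fine-tuning improves adaptation to distribution shifts. ICLR, 2023. arXiv:2210.11466.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. Mathematical Statistics and Learning, 2023.
- G. Shachaf, A. Brutzkus, A. Globerson. A theoretical analysis of fine-tuning with linear teachers. NeurIPS, 2021.
- J. Tahir, S. Ganguli, G. Rotskoff. Features are fate: a theory of transfer learning in high-dimensional regression. arXiv:2410.08194, 2024.

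## A Appendix

### A.1 Preliminaries on Gradient Flow

Unmarked norms are Euclidean, also for matrices and tuples of matrices. Inequalities between vectors are entrywise.

**Gradients.** Let $G(h)=g(\phi(h))$, with preactivations $z_1=h$ and $z_{\ell+1}=W_{\ell+1}\phi(z_\ell)$. Backpropagation gives
$$\zeta_L=1,\qquad\zeta_\ell=D_\ell W_{\ell+1}^\top\zeta_{\ell+1},\qquad\nabla_hG=\zeta_1,\qquad\nabla_{W_\ell}G=\zeta_\ell\,\phi(z_{\ell-1})^\top.$$
The diagonal gate matrix $D_\ell$ is $1$ where $z_\ell>0$ and $0$ where $z_\ell<0$. We allow any value in $[0,1]$ where $z_\ell=0$, and call any convex combination of the resulting vectors a *gradient*. With $N=L-1$ and $\rho=\|W\|$, every gradient satisfies
$$\langle\zeta_\ell,z_\ell\rangle=\langle\zeta_1,\phi(h)\rangle=\langle\nabla_{W_\ell}G,W_\ell\rangle=G,\qquad\|\nabla_hG\|\le\rho^N,\qquad\|\nabla_WG\|\le N\rho^{N-1}\|\phi(h)\|.\tag{2}$$

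**The flow.** Write the distinct training inputs as $x_i=s_iu_i$ with $\|u_i\|=1$, and let $p_i$ be their frequencies. Put
$$h_i=Bu_i,\qquad a_i=\phi(h_i),\qquad f_i=s_iG(h_i),\qquad c_i=2p_is_i(y_i-f_i).$$
The set of gradients is compact, convex and upper semicontinuous in the parameters. Limits of Euler polygons for such a differential inclusion solve it (Filippov, 1988, §7). So for almost every $t$, the trained layers satisfy
$$\dot B=\sum_ic_i\nabla_hG(h_i)\,u_i^\top,\qquad\dot W_\ell=\sum_ic_i\nabla_{W_\ell}G(h_i)$$
for some choice of gradients.

The chain rule holds almost everywhere for every choice of gradients, because an absolutely continuous function has zero derivative almost everywhere on its zero set (see also Bolte and Pauwels, 2021). In particular, the training loss has derivative $-\|\dot\theta\|^2$. This excludes blow-up, so flows exist for all time by the Arzelà–Ascoli theorem.

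**Dead inputs.** If $u_i$ is orthogonal to all other inputs, then $\dot h_i=c_i\nabla_hG(h_i)$ whenever $B$ is trained. Moreover, gradient descent never changes a nonpositive coordinate of $h_i$. Once $h_i\le0$, the output $f_i$ is zero at all later iterates.

### A.2 Proof of Theorem 1 in Section 3.1

We define the shift, prove three lemmas that handle pretraining and first-layer tuning, and then analyze full fine-tuning in a fourth.

**Conventions.** Dividing all weights by $\sqrt k$ and all labels by $k^{L/2}$ only changes the unit of time. We work in these units. Initial entries then have variance $\sigma_\ell^2/k$, and nonzero source labels have size $\Theta(k^{-L/2})$.

Positive constants $c,C$ may depend on $L$, the $\sigma_\ell$, $\varepsilon$ and $P_{\rm src}$. The letter $K$ denotes a power of $k$ whose exponent depends only on $L$. All three may change from line to line. Let $R=k^{C_0}$, where the integer $C_0=C_0(L)$ is so large that $R^{1/4}$ exceeds each of the finitely many $K$ below. No exponent of a $K$ depends on $C_0$. Finally, $k$ is taken sufficiently large.

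**Defining the shift.** Set
$$A=R^{2L},\qquad\Lambda=R^{L+1},\qquad m=R\Lambda^2,\qquad Y=A\Lambda^L.$$
Take index sets $I_+$ and $I_-$ of sizes $m$ and $k^4$, and give each index its own new coordinate vector $u_i$. With probability $\varepsilon/2$, the distribution $P_{\rm orth}$ returns $(Au_i/Y,\,Y)$ for a uniform $i\in I_+$. Otherwise it returns $(u_i/Y,\,-Y)$ for a uniform $i\in I_-$. Thus $d\le k^{C_L}$ and $\mathcal L_0=Y^2/2+o(1)$.

**Lemma 1.** *Let $h^0\sim N(0,\sigma_1^2I/k)$ be independent of the initial weights $W^0$. There is a constant $r>0$ such that, with probability $1-e^{-\Omega(\sqrt k)}$, we have $\|h^0\|\le C$, $\|W_\ell^0\|_{\rm op}\le C$ for $\ell\ge2$, and $|G(h^0)|\le k^{-1/4}$. On the same event, whenever $\|h-h^0\|\le r$ and $\|W-W^0\|\le r$, we have $\|\phi(z_{L-1})\|_1\ge c\sqrt k$, and every gradient satisfies $\|\nabla_hG\|\ge c$.*

*Proof.* Fix a small constant $\lambda>0$. The constants $c,C$ in this proof do not depend on it. All events below have probability $1-e^{-\Omega(\sqrt k)}$. The operator norm bounds are standard.

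**Forward pass.** Inductively, given the earlier layers, $z_\ell$ has i.i.d. centered Gaussian entries of variance $\Theta(1/k)$. So for $\ell<L$ we have $\|z_\ell\|\le C$ and $\|\phi(z_\ell)\|_1\ge c\sqrt k$. At least $k/3$ entries are positive, and at most $C\lambda k$ have absolute value at most $\lambda/\sqrt k$. Also $|z_L|\le k^{-1/4}$.

**Backward pass.** Let $\Pi_\ell$ project onto $\phi(z_\ell)^\perp$. Given the whole forward pass, the matrices $W_{\ell+1}\Pi_\ell$ are distributed as independent fresh Gaussian matrices multiplied by $\Pi_\ell$. The vector $\zeta_{\ell+1}$ depends only on the forward pass and the layers above $\ell+1$. Using (2),
$$W_{\ell+1}^\top\zeta_{\ell+1}=\frac{z_L\,\phi(z_\ell)}{\|\phi(z_\ell)\|^2}+\frac{\sigma_{\ell+1}\|\zeta_{\ell+1}\|}{\sqrt k}\,\Pi_\ell\xi,$$
where $\xi$ is a standard Gaussian vector independent of the forward pass and $\zeta_{\ell+1}$. The right side is within $Ck^{-1/4}$ of $\sigma_{\ell+1}\|\zeta_{\ell+1}\|\xi/\sqrt k$. Since $D_\ell$ keeps at least $k/3$ coordinates, downward induction gives $\|\zeta_\ell\|\ge c$.

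By Bernstein's inequality and $\mathbb E[\xi_j^2\mathbf 1\{\xi_j^2>\lambda^{-1/2}\}]\le3\sqrt\lambda$, every set $J$ of at most $C\lambda k$ coordinates satisfies
$$\sum_{j\in J}\xi_j^2\le|J|\lambda^{-1/2}+\sum_{j=1}^k\xi_j^2\mathbf 1\{\xi_j^2>\lambda^{-1/2}\}\le C\sqrt\lambda\,k.$$
So $W_{\ell+1}^\top\zeta_{\ell+1}$ has norm at most $C\lambda^{1/4}$ on every such set.

**Perturbation.** Take $r=\lambda^{3/2}$. Each $z_\ell$ moves by at most $Cr$, so at most $C\lambda k+Cr^2k/\lambda^2\le C\lambda k$ gates change in each layer. The changes in the backward vectors therefore satisfy $\|\Delta\zeta_\ell\|\le C\lambda^{1/4}+Cr+C\|\Delta\zeta_{\ell+1}\|$. Hence $\|\Delta\zeta_1\|\le C\lambda^{1/4}$, also for convex combinations. The norm $\|\phi(z_{L-1})\|_1$ changes by at most $Cr\sqrt k$. Choosing $\lambda$ small proves the lemma. ∎

**The good event.** With probability at least $1-\delta$, the following all hold. The rest of the proof is deterministic.

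- **(E1)** Lemma 1 applies to the initial $h_i$ of every support point of $P_{\rm trg}$. This is a union bound over at most $d$ points.
- **(E2)** For all units $j,j'$, at least $cm$ indices $i\in I_+$ initially have $h_{ij},h_{ij'}\ge\sigma_1/\sqrt k$. This follows from Hoeffding's inequality.
- **(E3)** For every $W$, the fractions of $I_+$ and $I_-$ whose initial $h_i$ satisfy $G(h_i)\le-\varepsilon Y^2/8$ differ by at most $k^{-1/2}$. Indeed, ReLU networks with $P$ weights and $L$ layers have VC dimension $O(PL\log P)$ (Bartlett et al., 2019), which is $O(k^2\log k)$ here. Both groups are i.i.d. samples of size at least $k^4$ from the same Gaussian, so the VC uniform convergence theorem applies.
- **(E4)** For all $n\ge n_0=Cd\log(d/\delta)$, every frequency $p_i$ is within a factor $2$ of its probability. All probabilities are at least $c/d$, so this follows by summing Chernoff bounds over $i$ and $n$.

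**Lemma 2.** *Pretraining converges to zero source loss along a path of length at most $C\sqrt{\mathcal L_{\rm src}(\theta^0)}\le Ck^{-1/4}$. It does not change $h_i$ for $i\in I_+\cup I_-$.*

*Proof.* Within distance $r$ of the initialization $\theta^0$, linear independence and Lemma 1 give $\|\dot B\|^2\ge c\sum_ic_i^2\|\nabla_hG(h_i)\|^2\ge c\mathcal L_{\rm src}$. Hence $\dot{\mathcal L}_{\rm src}\le-c\sqrt{\mathcal L_{\rm src}}\,\|\dot\theta\|$ and $\dot{\mathcal L}_{\rm src}\le-c\mathcal L_{\rm src}$. The first inequality bounds the path length, so the flow stays in the ball and converges. The second gives zero loss. The new columns receive no gradient. ∎

From now on, time $0$ is the start of fine-tuning. After halving $r$, Lemma 1 holds around the pretrained point, with $|G(h_i)|\le Ck^{-1/4}$.

**Lemma 3.** *Freeze $W$, and let $u_i$ be orthogonal to the other inputs. Put $\Psi=\operatorname{sign}(y_i)G(h_i)$ and suppose $\Psi(0)<\Psi^*:=|y_i|/s_i$. Assume either that $\Psi(0)>0$, or that $\Psi(0)>-cr$ and $\|\nabla_hG\|\ge c$ within distance $r$ of $h_i(0)$. Then $h_i$ converges and $f_i\to y_i$.*

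*Proof.* We have $\dot\Psi=2p_is_i^2(\Psi^*-\Psi)\|\nabla_hG\|^2$. So $\Psi$ is nondecreasing, stays below $\Psi^*$, and satisfies $\dot\Psi=\|\nabla_hG\|\,\|\dot h_i\|$.

Once $\Psi>0$, (2) gives $\|\nabla_hG\|\ge\Psi/\|h_i\|$. Then $\frac d{dt}\log\Psi\ge\frac d{dt}\log\|h_i\|$, so this lower bound never decreases. Under the second assumption, either $h_i$ stays in the ball, or $\Psi$ has grown by $cr$ and is positive when $h_i$ leaves it. In all cases $\|\nabla_hG\|$ is bounded below for all time. Thus $\Psi\to\Psi^*$ and the path has finite length. ∎

**Lemma 4.** *Under full fine-tuning there is a finite time $T$ such that $|f_i|\le\Lambda^{-2}Y$ on $[0,T]$ for all $i\in I_-$. For $t\ge T$, we have $f_i=0$ on every input that has a negative label and is orthogonal to all other inputs.*

*Proof.* For $i\in I_+$ let $\pi_i=2p_i\in[c/m,C/m]$, and define
$$\Phi=\sum_{i\in I_+}\pi_iG(h_i),\qquad H=\sum_{i\in I_+}\pi_i\nabla_WG(h_i).$$
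By (2), $\dot W=AH+E$, where
$$\|E\|\le\omega:=N\rho^{N-1}\Big(\sum_{i\in I_+}|c_i-A\pi_i|\,\|a_i\|+\sum_{i\notin I_+}|c_i|\,\|a_i\|\Big).$$
Let $T$ be the first time at which one of the following occurs:

1. $\rho=\Lambda$.
2. $t=1$.
3. Some $h_i$ with $i\in I_+$ has moved by $R^{-1/2}$.
4. Some $\|h_i\|$ with $i\in I_-$ has grown by $1$.
5. $\int_0^t\omega=R^{-1/2}$.

We work on $[0,T]$ and will show that only the first event can occur.

**Basic bounds.** Let $\Pi$ project onto the span of the source inputs. By (2),
$$\frac d{dt}\,\tfrac12\|B\Pi\|^2=\sum_{\rm src}2p_i(y_i-f_i)f_i\le\sum_{\rm src}p_i(y_i^2-f_i^2).$$
Since $T\le1$, it follows that
$$\|B\Pi\|\le C,\qquad\int_0^T\sum_{\rm src}p_if_i^2\le C.\tag{3}$$
So $\|h_i\|\le C$ for all $i$, which gives $|\Phi|\le C\rho^N$ and $\|H\|\le C\rho^{N-1}$. On the new inputs, $|f_i|\le CA\Lambda^N/Y\le\Lambda^{-2}Y$. Therefore $|c_i-A\pi_i|\le\Lambda^{-2}A\pi_i$ on $I_+$, and $-4p_i\le c_i<0$ on $I_-$. Because $c_i>0$ on $I_+$, the motion of these $h_i$ only increases $\Phi$. Hence
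$$\dot\Phi\ge\langle H,\dot W\rangle.\tag{4}$$

**The mean output on $I_+$ becomes positive.** Let $t_0$ be the first time that $\|W-W(0)\|=r$, or $T$ if that is earlier. On $[0,t_0]$, Lemma 1 gives $|\Phi|,\|H\|\le C$ and $c\le\rho\le K$. The last-layer block of $H$ is a sum of nonnegative vectors with total $\ell_1$ norm at least $c\sqrt k$, so $\|H\|\ge c$. By (4),
$$\dot\Phi\ge cA-C\omega,\qquad\dot\Phi\ge\|H\|(\|\dot W\|-2\omega)\ge c\|\dot W\|-C\omega.$$
The first bound gives $t_0\le C/A$. If $t_0<T$, the second gives $\Phi(t_0)\ge cr-o(1)\ge c$.

**The later layers grow.** Let $\gamma=\Phi/\rho^N$, and let $H^\perp$ be the component of $H$ orthogonal to $W$. Since $\langle H,W\rangle=N\Phi$,
$$|\dot\rho-AN\gamma\rho^{N-1}|\le\omega,\qquad\dot\gamma\ge\rho^{-N}\langle H^\perp,AH+E\rangle\ge-C\omega/\rho.\tag{5}$$
If $t_0<T$, then $\gamma(t_0)\ge1/K$. As $\int\omega\le R^{-1/2}$, a continuity argument gives $\rho\ge c$ and $\gamma\ge1/K$ on $[t_0,T]$.

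On this interval, $\tilde\rho=\rho+\int_0^t\omega$ lies in $[\rho,2\rho]$ and has derivative at least $A\rho^{N-1}/K$. In particular, $\rho$ never drops by more than $1$ there. We change variables to $\tilde\rho$, add the contribution of $[0,t_0]$, and use $\log\Lambda\le k$. For all $t\le T$, this gives
$$A\int_0^t\rho^{N-2}\le K,\qquad A\int_0^t\rho^{N-1}\le K\rho(t),\qquad A\int_0^t\rho^N\le K\rho(t)^2.\tag{6}$$

**Negative weights stay small.** Let $\nu(X)$ be the norm of the entrywise negative part of $X$. This function is subadditive. The block $H_\ell$ is a nonnegative combination of the matrices $\zeta_\ell\phi(z_{\ell-1})^\top$. Replacing $W_{\ell+1},\dots,W_L$ by their positive parts in $\zeta_\ell$, with the gates unchanged, makes these matrices nonnegative. Therefore
$$\nu(H_\ell)\le C\rho^{N-2}\sum_{\ell'>\ell}\nu(W_{\ell'}),\qquad\frac d{dt}\nu(W_\ell)\le A\,\nu(H_\ell)+\omega.$$
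Initially $\nu(W_\ell)\le K$. Downward induction from $\ell=L$, using the first bound in (6), yields
$$\nu(W_\ell)\le K,\qquad\nu(H_\ell)\le K\rho^{N-2}\qquad(2\le\ell\le L).\tag{7}$$

**The function $g$ becomes positive on the whole orthant.** Let $w^\top=W_L\cdots W_2$. A network with nonnegative weights is linear on nonnegative inputs. Comparing with the network of positive parts, (7) gives
$$|g(a)-\langle w,a\rangle|\le K\rho^{N-1}\|a\|\quad(a\ge0),\qquad\min_jw_j\ge-K\rho^{N-1}.\tag{8}$$
We show that every $w_j$ grows. Fix $j$ and a time with $\rho\ge\sqrt R$, which is later than $t_0$. Since $\Phi\ge\rho^N/K$, (8) provides a unit $j'$ with $w_{j'}\ge\rho^N/K$. By (E2) and the third stopping condition, a set $I'\subseteq I_+$ of size at least $cm$ has $a_{ij},a_{ij'}\ge\sigma_1/(2\sqrt k)$. By (8), $g(a_i)\ge\rho^N/K$ on $I'$. As $g(a_i)=\langle\zeta_{2,i},W_2a_i\rangle$, we get $\|\zeta_{2,i}\|\ge\rho^{N-1}/K$ on $I'$.

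Now differentiate:
$$\dot w_j=\sum_{\ell=2}^LW_L\cdots W_{\ell+1}(AH_\ell+E_\ell)W_{\ell-1}\cdots W_2e_j.$$
The terms containing $E$ total at least $-N\rho^{N-1}\omega$. By (7), each term containing $H_\ell$ with $\ell\ge3$ is at least $-AK\rho^{2N-3}$. The term containing $H_2$ is
$$A\sum_{i\in I_+}\pi_i\langle q,\zeta_{2,i}\rangle a_{ij},\qquad q^\top=W_L\cdots W_3,$$
with $q=1$ if $L=2$. Replacing the weights by their positive parts turns $q$ and $\zeta_{2,i}$ into vectors $\bar q\ge\bar\zeta\ge0$, and moves each by at most $K\rho^{N-2}$. Hence $\langle q,\zeta_{2,i}\rangle\ge\|\zeta_{2,i}\|^2-K\rho^{2N-3}$. The contribution of $I'$ dominates all errors of order $\rho^{2N-3}$, so
$$\dot w_j\ge A\rho^{2N-2}/K-N\rho^{N-1}\omega.$$
By (5), $\frac d{dt}\rho^N\le CA\rho^{2N-2}+N\rho^{N-1}\omega$. After enlarging $K$, we obtain $\frac d{dt}(w_j-\rho^N/K)\ge-C\rho^{N-1}\omega$. Integrating from the last time at which $\rho=\sqrt R$ gives $w_j\ge\rho^N/K-2R^{N/2}-C\rho^{N-1}$. Together with (8), this proves
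$$g(a)\ge\rho^N\|a\|/K\quad\text{for all }a\ge0,\text{ whenever }\rho\ge R/2.\tag{9}$$

**Only the first stopping event occurs.** Let $t_1$ be the first time that $\rho=R$, or $T$ if that is earlier. If $t_1<T$, then (9) holds on $[t_1,T]$.

- By (6) and $\rho\ge c$, we have $T\le K\Lambda/A<1$.
- For $i\in I_+$, the vector $h_i$ moves by at most $(CA/m)\int_0^T\rho^N\le K\Lambda^2/m=K/R$.
- For $i\in I_-$, it moves by at most $KR^2/A<1$ before $t_1$. Afterwards $\frac d{dt}\|h_i\|^2=2c_ig(a_i)\le0$.

It remains to bound $\int_0^T\omega$. By (6), the contribution of $I_+$ is at most $K/\Lambda$, and that of $I_-$ is at most $K\Lambda/A$. Before $t_1$, the source inputs have $|c_i|\le CR^N$ and contribute at most $KR^{N+1}/A$. After $t_1$, (9) gives for each source input
$$\rho^{N-1}|c_i|\,\|a_i\|\le\frac KR\,|c_i|\,g(a_i)\le\frac KR\,p_i(y_i^2+f_i^2),$$
and (3) bounds the integral by $K/R$. In total, $\int_0^T\omega\le K/R<R^{-1/2}$. We conclude that $\rho(T)=\Lambda$.

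**Inputs with negative labels die.** Since $\frac d{dt}\frac12\rho^2\le CA\rho^N+\Lambda\omega$,
$$\int_{t_1}^T\rho^N\ge c\Lambda^2/A=cR^2.\tag{10}$$
Consider gradient descent runs that converge to our flow. For small step size $\eta$, their iterates on $[t_1,T]$ satisfy (9), $\nu(W_\ell)\le K$ and $\|h_i\|\le C$, by uniform convergence.

Let input $i$ have a negative label and be orthogonal to the others. As $f_i\ge0$ on this interval, $c_i\le-2p_is_i|y_i|\le-1/K$. Suppose $a_i\ne0$ at an iterate. Then $\langle\zeta_1,a_i\rangle=g(a_i)$ and (9) show that the positive part of $\zeta_1$ has norm at least $\rho^N/K$. Its negative part has $\ell_1$ norm at most $K\rho^{N-1}$. So the coordinates of $\zeta_1$ sum to at least $\rho^N/K$, and the step lowers $\sum_jh_{ij}$ by at least $\eta\rho^N/K$.

If this happened at every iterate in $[t_1,T]$, the sum would fall by $R^2/K$ according to (10). That contradicts $|\sum_jh_{ij}|\le C\sqrt k$. Hence $h_i\le0$ at some iterate, and so at all later ones. Passing to the limit gives $f_i(t)=0$ for all $t\ge T$. ∎

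*Proof of Theorem 1.* Lemma 2 handles pretraining. Under first-layer tuning, the new inputs do not affect $B\Pi$, so the source residuals remain zero. Lemma 3 applies to each new input, which proves (a).

Lemma 4 proves (d). It also shows that at all times the loss on $I_-$ is at least $\frac12(1-\frac\varepsilon2)(1-\Lambda^{-2})^2Y^2\ge(1-\varepsilon)\mathcal L_0$, which proves (b).

For (c), let $\alpha$ be the fraction of $I_-$ with $f_i\le-\varepsilon Y/8$. If $\alpha\ge2k^{-1/2}$, then by (E3) at least a fraction $k^{-1/2}$ of $I_+$ has $f_i\le-\varepsilon AY/8$. The loss is then at least $ck^{-1/2}A^2Y^2\ge\mathcal L_0$. Otherwise, the loss on $I_-$ is at least $\frac12(1-\frac\varepsilon2)(1-2k^{-1/2})(1-\frac\varepsilon8)^2Y^2\ge(1-\varepsilon)\mathcal L_0$. ∎

### A.3 Proofs for Section 3.2

*Proof of Proposition 1.* Suppose that $g(e_j)g(e_{j'})<0$ and $\langle F_\ell(e_j),F_\ell(e_{j'})\rangle>0$ for $2\le\ell<L$. Then $a=e_{j'}+\lambda e_j$ satisfies (1) for small $\lambda>0$. For $L=2$ this proves sufficiency, and necessity is immediate.

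For the pretrained network, use the units of Appendix A.2 and fix an integer $J$. If standard Gaussians $X,X'$ have correlation in $[0,1)$, then $0<\mathbb E[\phi(X)\phi(X')]<\mathbb E[\phi(X)^2]$. Apply the law of large numbers layer by layer at initialization. For $2\le\ell<L$, the Gram matrix of $F_\ell(e_1),\dots,F_\ell(e_J)$ converges in probability to a matrix with constant positive diagonal and a common correlation in $(0,1)$. Therefore $(\sqrt k\,g(e_j))_{j\le J}$ converges in law to $(\alpha Z_0+\alpha'Z_j)_{j\le J}$. Here the $Z_j$ are independent standard Gaussians, and $\alpha\ge0$ and $\alpha'>0$ do not depend on $J$.

The initial source loss is $O_P(1/k)$. By Lemma 2, pretraining changes the Gram matrices by $o_P(1)$ and each $\sqrt k\,g(e_j)$ by $O_P(1)$, uniformly in $j$. Letting $k\to\infty$ and then $J\to\infty$ gives the required pair $j,j'$ with probability tending to one. ∎

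*Proof of Theorem 2.* By negating $W_L$ and all labels if necessary, assume $g(e_j)<0<g(a)$. Constants may now depend on the given network and on $\varepsilon$ and $P_{\rm src}$.

**Defining the shift.** Let $M$ be large, and split the new coordinates into three nearly equal blocks. As $d\to\infty$, the $k$-th singular value of each Gaussian block of $B$ tends to infinity in probability, and each block has a nontrivial kernel. So with probability at least $1-\delta$, the blocks contain unit vectors with
$$Bu_+=Ma,\qquad Bu_-=e_j/M,\qquad Bu_0=e_j.$$
Give them the labels $M^2$, $-M^2$ and the pretrained value $g(e_j)$. Their probabilities under $P_{\rm orth}$ are $\varepsilon/4$, $1-\varepsilon/2$ and $\varepsilon/4$. For large $M$ we have $\mathcal L_0\le M^4/2$. Summing Chernoff bounds over $n$, with probability at least $1-\delta$ their frequencies are within a factor $2$ of their target probabilities throughout the stated range.

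**The set $S=\{1\}$.** The residuals on the source and on $u_0$ remain zero. The outputs on $u_+$ and $u_-$ start with the correct signs, so Lemma 3 applies.

**Sets without layer 1.** Here $f(u_0)=Mf(u_-)$ for every $W$. If $f(u_-)\le-\varepsilon M^2/8$, the loss on $u_0$ is at least $cM^6\ge\mathcal L_0$. Otherwise, the loss on $u_-$ is at least $\frac12(1-\frac\varepsilon2)(1-\frac\varepsilon8)^2M^4\ge(1-\varepsilon)\mathcal L_0$.

**Sets with layer 1 and a later layer.** Let $V$ collect the trained later layers, and redefine $N=|S|-1$ and $\rho=\|V\|$. Use the time $\tau=M^3t$. We work while $\rho\le\Lambda$ and $\tau\le\tau^*$, for constants $\Lambda,\tau^*$ chosen below. The constants $c,C$ do not depend on these two, while $O(\cdot)$ terms may.

The training loss is at most $CM^4$, so all $|c_i|\le CM^2$, and $B$ moves by $O(1/M)$. Hence $f(u_+)=O(M)$ and all other outputs are $O(1)$. It follows that $c_\pm=\pm2p_\pm M^2(1+O(1/M))$ and that the other $c_i$ are $O(1)$. With $\Phi=G(h_+)/M=g(a)+O(1/M)$ and $H=\nabla_VG(h_+)/M$, we obtain
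$$\frac{dV}{d\tau}=2p_+H+O(1/M),\qquad\frac{d\Phi}{d\tau}\ge\Big\langle H,\frac{dV}{d\tau}\Big\rangle.$$
The computation (5) applies with $A=2p_+$ and $\omega=O(1/M)$. Since $\Phi(0)>0$, for large $M$ it gives
$$g(a)\ge c\rho^N,\qquad c\rho^{N-1}\le\frac{d\rho}{d\tau}\le C\rho^{N-1}.\tag{11}$$
For $\tau^*$ large in terms of $\Lambda$, the norm $\rho$ therefore reaches $\Lambda$ at a time $T<\tau^*$.

**The sign of $g(e_j)$ flips.** Let $\ell=\min(S\setminus\{1\})$, so that the map $F_{\ell-1}$ is frozen. By (1), we can write $F_{\ell-1}(e_j)=\kappa F_{\ell-1}(a)+\psi$ with $\kappa>0$ and $\psi\perp F_{\ell-1}(a)$. The block $H_\ell$ has the form $\zeta_\ell(F_{\ell-1}(a)+O(1/M))^\top$. Hence $W_\ell\psi$ moves by $O(1/M)$, and $\|W_\ell\psi\|\le C$.

The map from $z_\ell$ to the output is positively homogeneous and $C\rho^{N-1}$-Lipschitz. So
$$g(e_j)\ge\kappa g(a)-C\rho^{N-1}\ge c\rho^N-C\rho^{N-1}.$$
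By (11), $\int_0^Tg(e_j)\,d\tau\ge c(\Lambda^2-\rho(0)^2)-C\Lambda$. Choose $\Lambda$ so that $2p_-\int_0^Tg(e_j)\,d\tau\ge2$ for all admissible $p_-$.

**The input $u_-$ dies.** In the approximating gradient descent runs, only coordinate $j$ of $h_-$ can change. The number $Mh_{-,j}$ starts at $1$. While it is positive, it changes at rate $-2p_-g(e_j)+O(1/M)$ per unit of $\tau$. It therefore becomes nonpositive by time $T$ and stays so.

Thus $f(u_-)=O(1)$ before $T$ and $f(u_-)=0$ afterwards. At all times the loss is at least $\frac12(1-\frac\varepsilon2)(M^2-O(1))^2\ge(1-\varepsilon)\mathcal L_0$. There are finitely many sets $S$, so one $M$ serves them all, and $d$ is chosen last. ∎

### A.4 Proof of Theorem 3 in Section 3.3

**Defining the distributions.** Write $f(x)=v^\top Bx$ and $D=d-1$. The source has $x\sim N(0,I_D)$ and $y=x_1$. The distribution $P_{\rm orth}$ returns $(sze_d,Yz)$ with $z\sim N(0,1)$. Choose $Y>0$ with $(1-\varepsilon/4)^2Y^2\ge(1-\varepsilon)(1+Y^2)$, and note that $\mathcal L_0=(1+Y^2)/2$. The scale $s>0$ is chosen last. We will use five events, each failing with probability at most $\delta/5$.

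**Convergence.** When both layers are trained, $Q=BB^\top-vv^\top$ is constant (Du et al., 2018). Suppose the training inputs span the input space. Then the loss bounds $\|B^\top v\|^2=\|v\|^4+v^\top Qv$, and hence $v$ and $B$. A bounded gradient flow of a polynomial converges to a critical point, by Łojasiewicz's theorem. A critical point with $v\ne0$ has zero loss.

**Pretraining.** Apply this to the first $D$ columns of $B$. A critical point with positive loss has $v=0$ and $Be_1=0$. For a unit vector $q$, the loss at $(tq,\,B+t\lambda qe_1^\top)$ is $1+t^2(\|B^\top q\|^2-2\lambda)+O(t^4)$. Taking $\lambda$ large shows that the point is a strict saddle.

For a $C^1$ map with everywhere invertible derivative, only a null set of starting points converges to fixed points with an eigenvalue of modulus above one (Lee et al., 2019). Applied to the time-one map of the flow, this shows that pretraining almost surely reaches zero loss, at a point $(\hat v,\hat B)$. For large $d$, our first event is that the matrix $Q$ formed from the first $D$ columns is positive definite. These columns of $\hat B$ then have rank $k$.

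**First-layer tuning.** The second event is that one of the first $\lceil\log_2(5/\delta)\rceil$ examples comes from $P_{\rm orth}$. Source residuals remain zero. Since $\hat v\ne0$, the last column fits the new direction. This proves (a).

**Full fine-tuning below the threshold.** For large $d$, the third event is that samples of size at most $(2-\varepsilon)d$ contain at most $D-k$ source inputs, while samples of size at least $(2+\varepsilon)d$ contain at least $D$.

Let $\Pi$ project onto the orthogonal complement in $\mathbb R^D$ of the first $D-k$ source inputs in the sequence. This is a uniformly random $k$-dimensional subspace independent of $\hat B$, so $\hat B\Pi$ has rank $k$ almost surely on the first event. Choose $\mu>0$ small, independently of $s$. The fourth event is that, whenever the first holds, the $k$-th singular value of $\hat B\Pi$ is at least $\mu$ and $\|\hat v\|,\|\hat B\|\le1/\mu$.

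For $n\le(2-\varepsilon)d$, the matrix $B\Pi$ receives no gradient. At any time with $\mathcal L_{\rm trg}\le\mathcal L_0$,
$$\mu^2\|v-\hat v\|^2\le\|\Pi\hat B^\top(v-\hat v)\|^2\le\mathcal L_{\rm src}\le2\mathcal L_0.$$
Conservation of $\operatorname{tr}Q$ then gives $\|v\|\,\|B\|\le C$, with $C$ independent of $s$. For $s\le\varepsilon Y/(4C)$,
$$\mathcal L_{\rm trg}\ge\tfrac12(Y-s\,v^\top Be_d)^2\ge\tfrac12(1-\varepsilon/4)^2Y^2\ge(1-\varepsilon)\mathcal L_0.$$
At all other times the bound is immediate. This proves (b).

**Full fine-tuning above the threshold.** For $n\ge(2+\varepsilon)d$, the sample almost surely spans $\mathbb R^d$, so it suffices to exclude a limit with $v=0$. Let $\alpha_n=\frac1n\sum_{\rm src}y_i^2$ and $\beta_n=\frac1n\sum_{\rm orth}z_i^2$, both equal to $1/2$ when $n=\infty$. The training loss at $v=0$ is $\alpha_n+Y^2\beta_n$. The initial training loss is $(Y-s\,\hat v^\top\hat Be_d)^2\beta_n$.

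By the law of large numbers, the supremum of $\beta_n/\alpha_n$ over all $n$ with $\alpha_n>0$ is almost surely finite, and it does not depend on $s$. The fifth event bounds it by a constant. For small $s$, the initial loss is then strictly below the loss at $v=0$. Since the loss never increases, the limit has $v\ne0$, which proves (c). ∎
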